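\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\real}{\mathbb{R}}
\newcommand{\natu}{\mathbb{N}}
\newcommand{\ftwo}{\mathbb{F}_2}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\dunif}{\mathbb{U}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\med}{\mathrm{med}}
\newcommand{\wal}{\mathrm{wal}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\norm}[1]{\Vert #1\Vert_1}

\begin{document}

\title{Best possible accuracy of the median-of-means\\ among scrambles with the same variance}
\author{Claude}
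\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f$ be analytic on $[0,1]$. Nested uniform scrambling and random linear scrambling of a net with $n=2^m$ points give any three points the same joint distribution. They therefore estimate $\int_0^1f(x)\rd x$ with the same variance, yet the median error is of order $n^{-3/2}$ for the first and $O(n^{-c\log(n)})$ for the second. We ask how small the median error can be for any scramble with these three point distributions, and we prove that the answer is $\exp(-\Theta(\sqrt n))$. If the four point distributions must also be those of nested scrambling, the answer is $\Theta(n^{-3/2})$. Our scramble integrates all polynomials of degree $d$ exactly, except with probability $(d^2/n)^{1-o(1)}$, and no scramble with the same two point distributions can fail with probability $o(d^2/n)$. For digital nets in dimension $s$ we obtain the median error $\exp(-n^{1/(2s)-o(1)})$, again without changing the variance for any square integrable function. The proofs correct a linear scramble by a small amount and use secret sharing to conceal the correction from every three points.
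\end{abstract}

\section{Introduction}

In this paper we determine how much the median-of-means can gain from the choice of scramble in randomized quasi-Monte Carlo (RQMC). Let $\hat\mu$ be the average of $f$ over a scrambled $(0,m,1)$-net in base $2$, with $n=2^m$ points, and let $\mu=\int_0^1f(x)\rd x$. The nested uniform scramble of \cite{owen95} and the random linear scramble of \cite{mato98} give $\hat\mu$ the same variance, of order $n^{-3}$ for smooth nonconstant $f$. In fact no three points can tell these scrambles apart. Their typical errors are nevertheless very different. For analytic $f$, \cite{pano23} proved that linear scrambling has median error $O(n^{-c\log(n)})$ for every $c<3\log(2)/\pi^2$, while \cite{godasuzu25} showed that the median leaves nested scrambling at the rate $n^{-3/2}$.

Linear scrambling was designed as a cheap way to match the variance of nested scrambling, and its small median error was an unplanned benefit. So we ask which scramble one would design for the median. Call a scramble \emph{$q$-wise uniform} if it gives any $q$ points the joint distribution they have under nested uniform scrambling. Let $e_q(n)$ be the smallest median of $|\hat\mu-\mu|$ that such a scramble can guarantee over a fixed ball of analytic functions. We prove that
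\begin{equation}\label{eq:answer}
e_q(n)=\begin{cases}\exp(-\Theta(\sqrt n)),& q\le3,\\ \Theta(n^{-3/2}),& q\ge4.\end{cases}
\end{equation}
The upper bound comes from a $3$-wise uniform scramble that, with high probability, integrates every polynomial of degree up to a multiple of $\sqrt n$ without any error. The whole variance for those polynomials is carried by one rare event, and we find how rare that event can be.

The main difficulty is to make the rule exact while leaving every three point distribution unchanged. We split a linearly scrambled net into four random subnets, each of which is already very accurate on short intervals. Moving each interval's points by a tiny common amount makes the rule exact. That amount depends on all the points, so it disturbs their distribution. We therefore give the four subnets additional random moves that sum to zero. These cancel in the estimate to first order, but in any three subnets they mask the correction. This is additive secret sharing, an idea that goes back to the time of \cite{sham79}, with noise of the kind used in differential privacy \citep{dwor06}. A last step removes the remaining discrepancy by mixing in a rare event, in the spirit of \cite{alon03}.

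The median of randomized nets has been studied intensively. \cite{pano24} obtained the rate $n^{-c\log(n)/s}$ for analytic functions on $[0,1]^s$. \cite{gsm24} showed that the median adapts to several function spaces at once, and \cite{pan26} proved nearly optimal rates under finite smoothness. Other randomizations are treated by \cite{hankel26} and \cite{coarse26}, and \cite{owen26} gives a survey. We know of no earlier scramble with the nested variance whose median error for analytic functions improves on the form $n^{-c\log(n)}$. Better scrambling matrices offer little room. The first $m+1$ rows of any matrix with $m$ columns are dependent, so for $f(x)=e^x$ the root mean squared error (RMSE) over the digital shift is at least $2^{-m^2/2-O(m)}$. This is the argument of \cite{yosh14}.

Equal weight rules that are exact for polynomials are called Chebyshev-type quadratures. \cite{bern37} showed that degree $d$ takes on the order of $d^2$ nodes; see \cite{gilb17} for a general theory. The rate $\exp(-c\sqrt n)$ is thus classical for deterministic equal weight rules. Exact rules with one point in each cell of a partition were built on spheres by \cite{bond15}, and unbiased random rules that are exact for polynomials go back at least to \cite{habe69}. Such rules have no variance on polynomials, so their two point distributions are not those of a scrambled net. What is new in~\eqref{eq:answer} is that prescribing those distributions exactly costs only a constant factor in the exponent. That pairwise independent sums can be far from normal is well known \citep{jans88}, and \cite{benj12} study extremal problems for $q$-wise independent bits.

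The rest of the paper is organized as follows. Section~\ref{sec:background} gives notation and reduces scrambles to stratified samples. Section~\ref{sec:limits} proves three lower bounds by elementary arguments. Section~\ref{sec:median} constructs the scramble in Theorem~\ref{thm:main}, deduces~\eqref{eq:answer}, and treats the sample median. Section~\ref{sec:multi} extends the construction to digital nets in any dimension. Three proofs are in the appendices.

Our aim is to find the limit of the median phenomenon, and we do not propose a competitor to Gauss rules. The constants are not optimized, we work in infinite precision, and we report no computations. The scramble depends on $m$ and on a target degree, but not on $f$. We do not know whether one scramble can attain~\eqref{eq:answer} along the whole van der Corput sequence.

\section{Notation and background}\label{sec:background}

The letters $c$ and $C$ denote positive constants that may change between uses. They are absolute unless we say otherwise. We write $|\cdot|$ for the Euclidean norm of a vector, the length of an interval and the cardinality of a finite set. For finite $L\subset\natu=\{1,2,\dots\}$ we put $\norm{L}=\sum_{\ell\in L}\ell$. We write $\hat\mu(f)$ and $\mu(f)$ when the integrand needs to be named. A rule is \emph{exact of degree $d$} if $\hat\mu(P)=\mu(P)$ for all polynomials $P$ of degree at most $d$.

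A \emph{scramble} is a random collection of bits $\pi(\cdot)$, one for each finite binary word. It sends the point with binary digits $a_1,a_2,\dots$ to the point whose $\ell$'th digit is $a_\ell+\pi(a_1\cdots a_{\ell-1})$ modulo $2$. In nested uniform scrambling the bits are independent $\dunif\{0,1\}$. In random linear scrambling, which always includes the digital shift, $\pi$ is an independent uniformly random affine function on the words of each length. A random affine function over $\ftwo$ takes independent uniform values at any three distinct arguments, so linear scrambling is $3$-wise uniform. All $3$-wise uniform scrambles give $\hat\mu$ the same first three moments whenever those exist.

We scramble the net $\{0,1/n,\dots,(n-1)/n\}$. The result has one point in each \emph{cell} $[i/n,(i+1)/n)$, and we write that point as
$$x_i=\frac{i+u_i}n,\qquad 0\le i<n.$$
We call $u_0,\dots,u_{n-1}$ the \emph{jitters}. Under nested uniform scrambling they are independent $\dunif[0,1)$.

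\begin{lemma}\label{lem:jitter}
A distribution on $[0,1)^n$ is that of the jitters of a $q$-wise uniform scramble if and only if its coordinates are $q$-wise independent and $\dunif[0,1)$.
\end{lemma}
\begin{proof}
Take at most $q$ sets lying in distinct cells. The probability that each contains a scrambled point is a sum, over tuples of inputs, of the probability that those inputs land in those sets. For a $q$-wise uniform scramble it is therefore the same as for nested scrambling.

Conversely, given such $u_i$, choose $\pi$ on words of length below $m$ independently and uniformly. If these bits send the prefix $a_1\cdots a_m$ to cell $i$, let the bits of the words $a_1\cdots a_m$, $a_1\cdots a_m0$, $a_1\cdots a_m00,\dots$ be the digits of $u_i$. Choose all other bits independently and uniformly. Given the first $m$ levels, the bits of the words extending any $q$ prefixes of length $m$ are independent $\dunif\{0,1\}$. Hence the scramble is $q$-wise uniform.
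\end{proof}

For $\rho>1$, consider the open ellipse with foci $0$ and $1$ whose semiaxes sum to $\rho/2$. Let $\ca_\rho$ be the set of real functions on $[0,1]$ that extend analytically to this ellipse with modulus at most $1$. Every analytic function on $[0,1]$ is a multiple of a member of some $\ca_\rho$. We use two classical facts \citep[Chapter 8]{tref13}. First, a polynomial of degree $d$ that is bounded by $1$ on $[0,1]$ is bounded by $\rho^d$ on the ellipse. Second, each $f\in\ca_\rho$ is within $2\rho^{-d}/(\rho-1)$ of a polynomial of degree $d$ on $[0,1]$. So a rule that is exact of degree $d$ has
\begin{equation}\label{eq:exacterror}
\sup_{f\in\ca_\rho}|\hat\mu(f)-\mu(f)|\le\frac{4\rho^{-d}}{\rho-1}.
\end{equation}
With $\med|X|=\inf\{z\mid\Pr(|X|\le z)\ge1/2\}$, the quantity in~\eqref{eq:answer} is
$$e_q(n)=\inf\ \sup_{f\in\ca_\rho}\med|\hat\mu(f)-\mu(f)|,$$
where the infimum is over all $q$-wise uniform scrambles.

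\section{Three limits on convergence}\label{sec:limits}

The first two limits come from the ends of the interval, where a polynomial of degree $d$ can vary on the scale $d^{-2}$. For $J\in\natu$ define
$$F_J(x)=\Bigl(\frac{\sin(J\theta)}{J\sin(\theta)}\Bigr)^4,\qquad x=\sin^2(\theta),\quad 0\le\theta\le\pi/2.$$
This is a polynomial of degree $2J-2$ in $x$. If $x\le J^{-2}$ then $J\theta\le\pi/2$, and so $F_J(x)\ge(2/\pi)^4$. Therefore
\begin{equation}\label{eq:fejer}
0\le F_J(x)\le\min\Bigl(1,\frac1{J^4x^2}\Bigr),\qquad F_J\ge\frac17\ \text{ on }[0,J^{-2}],\qquad \frac1{7J^2}\le\mu(F_J)\le\frac2{J^2}.
\end{equation}

The error of a stratified rule is bounded. A prescribed variance then cannot be carried by an arbitrarily rare event.

\begin{theorem}\label{thm:rare}
Let $1\le d\le\sqrt n$. Under any $2$-wise uniform scramble, the rule fails to be exact of degree $d$ with probability at least $cd^2/n$.
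\end{theorem}
\begin{proof}
Let $J=\lceil d/2\rceil$ and $P(x)=\int_0^xF_J(y)\rd y$, which has degree at most $d$. Adding the oscillations of $P$ over the cells gives $|\hat\mu(P)-\mu(P)|\le2/(nJ^2)$. At least $n/(2J^2)$ cells lie in $[0,J^{-2}]$. In each of them $P'\ge1/7$, so $\var(P(x_i))\ge c/n^2$. By pairwise independence $\var(\hat\mu(P))\ge c/(n^3J^2)$. Dividing by the largest possible squared error yields $\Pr(\hat\mu(P)\ne\mu(P))\ge cJ^2/n$.
\end{proof}

The second limit uses only stratification. It is a quantitative form of Bernstein's obstruction: the first point is either too close to $0$ or too far from it.

\begin{theorem}\label{thm:floor}
For any scramble and any $0<\delta<1$ there is $f\in\ca_\rho$ with
$$\Pr\bigl(|\hat\mu-\mu|\le c\,\delta\, n^{-1}\rho^{-560\sqrt n}\bigr)\le\delta.$$
\end{theorem}
\begin{proof}
Let $J=\lceil6\sqrt n\rceil\le7\sqrt n$ and $J'=40J$. If $x_0\le J^{-2}$, then~\eqref{eq:fejer} gives $\hat\mu(F_J)-\mu(F_J)\ge1/(7n)-1/(18n)$. If $x_0>J^{-2}$, then because $x_i\ge i/n$,
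$$\hat\mu(F_{J'})\le\frac1{nJ'^4}\Bigl(J^4+\sum_{i\ge1}\frac{n^2}{i^2}\Bigr)\le\frac{2J^4}{nJ'^4}\le\frac{98}{1600J'^2}\le\mu(F_{J'})-\frac1{14J'^2}.$$
So the vector of errors for $F_J$ and $F_{J'}$ always has length at least $c/n$. Let $\phi\sim\dunif[0,2\pi)$ be independent of the scramble. The error for $\cos(\phi)F_J+\sin(\phi)F_{J'}$ is at most $c\delta/n$ in absolute value with probability at most $(2/\pi)\arcsin(\delta)\le\delta$. By Fubini's theorem the same holds for some fixed $\phi$. That polynomial has degree below $560\sqrt n$, and dividing it by $2\rho^{560\sqrt n}$ puts it in $\ca_\rho$.
\end{proof}

The third limit extends the negative result of \cite{godasuzu25} from independent jitters to $4$-wise independent ones. The fourth moment of a single error is not enough for this, since a variable with kurtosis $3$ can vanish with probability $2/3$. We use several integrands together.

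\begin{theorem}\label{thm:four}
There is $c_\rho>0$ such that for all large $n$ and every $4$-wise uniform scramble, some $f\in\ca_\rho$ has $\med|\hat\mu-\mu|\ge c_\rho n^{-3/2}$.
\end{theorem}
\begin{proof}
Fix polynomials $P_1,\dots,P_{40}$ whose derivatives are orthonormal in $L^2[0,1]$, and put $Z_j=\sqrt{12}\,n^{3/2}(\hat\mu(P_j)-\mu(P_j))$. The moments of $Z\in\real^{40}$ up to order four are those for independent jitters. In that case $Z$ is a sum of $n$ independent centered vectors with components
$$\sqrt{12/n}\,P_j'(i/n)(u_i-1/2)+O(n^{-3/2}).$$
Its covariance tends to the identity and its fourth cumulants are $O(1/n)$. Thus $\e(|Z|^2)\to40$ and $\var(|Z|^2)\to80$, and Chebyshev's inequality gives $\Pr(|Z|^2\le20)\le1/4$ for large $n$. Let $\lambda$ be an independent uniform unit vector in $\real^{40}$. For small enough $c$ we get $\Pr(|\lambda\cdot Z|\le c)\le3/8$, and again this holds for some fixed $\lambda$. Take $f$ to be $\sum_j\lambda_jP_j$ times a constant depending only on $\rho$.
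\end{proof}

\section{Convergence rate of the median}\label{sec:median}

Fix a degree $d\ge1$ and put $K=n/d^2$. Until Theorem~\ref{thm:main} we assume that $K$ exceeds a large absolute constant. Near $x$, a polynomial of degree $d$ varies on the scale
$$\Delta(x)=\frac{\sqrt{x(1-x)}}d+\frac1{d^2}.$$
For a small constant $\eta$, the \emph{blocks} are the maximal dyadic intervals $B\subseteq[0,1)$ with $|B|\le\eta\inf_B\Delta$. We put $n_B=n|B|$, write $\bar Q_B$ for the mean of a function $Q$ over $B$, and let $B^*$ be the set of complex numbers within $2|B|$ of $B$. The blocks at the two ends hold only about $K$ points. To allow constant $K$, all of our bounds must be in terms of $n_B$ instead of $n$.

\begin{lemma}\label{lem:blocks}
There is an absolute $\eta\in(0,1/2]$ for which the following hold. The blocks partition $[0,1)$, they satisfy $n_B\ge\eta K/4$ and $\sum_Bn_B^{-2}\le C/K^2$, and every polynomial $Q$ of degree at most $d$ satisfies
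\begin{equation}\label{eq:sampling}
\sup_{B^*}|Q|\le Cn_B^7\max_{B'}\,n_{B'}^{-7}|\bar Q_{B'}|\quad\text{for all blocks $B$}.
\end{equation}
\end{lemma}
\begin{proof}
This is proved in Appendix~\ref{app:blocks}.
\end{proof}

In particular each block is a union of $n_B$ cells. We start from the linearly scrambled points $\xi_i=(i+y_i)/n$. The digits of $y_i$ are independent uniformly random affine functions of the bit vector $\vec i\in\ftwo^m$ of $i$, so the $y_i$ are $3$-wise independent and uniform. We give point $i$ the \emph{color} $\gamma_i=\Gamma\vec i\in\ftwo^2$, where $\Gamma$ is an independent uniformly random $2\times m$ matrix. Let $S(B,\gamma)$ be the set of $i$ with $\xi_i\in B$ and $\gamma_i=\gamma$. The next lemma applies the partition counting argument of \cite{pano23} to every color and every block size at once.

\begin{lemma}\label{lem:local}
There is an event $\cg$ with $\Pr(\cg^c)\le K^{-1}\exp(C\sqrt{\log K})$ on which
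\begin{equation}\label{eq:local}
\biggl|\,\sum_{i\in S(B,\gamma)}F(\xi_i)-\frac n4\int_BF(x)\rd x\biggr|\le Cn_B^{-11}\sup_{B^*}|F|
\end{equation}
for all blocks $B$, colors $\gamma$ and polynomials $F$.
\end{lemma}
\begin{proof}
This is proved in Appendix~\ref{app:local}.
\end{proof}

We will move all points of $S(B,\gamma)$ by the same amount. So that we can reuse them in Section~\ref{sec:multi}, we state the next two lemmas for any finite index set $I$ with weights $\kappa_\beta\ge1$ for $\beta\in I$. Put $\epsilon=\sum_\beta\kappa_\beta^{-2}$. Let $H$ be the space of arrays $g=(g_{\beta\gamma})$ in which every row $g_\beta\in\real^4$ sums to zero, and let $\Omega=\{g\in H\mid |g_\beta|\le\kappa_\beta\text{ for all }\beta\}$. For noise $g\in H$ and a correction $h\in\real^I$, the moves are
$$w_{\beta\gamma}(g,h)=\kappa_\beta^{-6}g_{\beta\gamma}+\kappa_\beta^{-8}h_\beta.$$
If $g\in\Omega$ and $|h|\le1$, then $w(g,h)$ is in the box $W=\{w\mid|w_{\beta\gamma}|\le2\kappa_\beta^{-5}\text{ for all }\beta,\gamma\}$. First we solve for the correction.

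\begin{lemma}\label{lem:solve}
Let $E(w;P)\in\real$ and $v(P)\in\real^I$ be linear in $P$, with $E$ continuously differentiable in $w$. Suppose that for all $P$, $\beta$, $\gamma$ and $w\in W$,
\begin{equation}\label{eq:hyp}
|E(0;P)|\le A\epsilon|v(P)|\quad\text{and}\quad
\Bigl|\frac{\partial E(w;P)}{\partial w_{\beta\gamma}}-\frac{\kappa_\beta^8}4v_\beta(P)\Bigr|\le A\kappa_\beta^3|v(P)|,
\end{equation}
where $9A\epsilon\le1$. Then there is a $1$-Lipschitz map $h$ from $H$ to the closed unit ball of $\real^I$ such that $E(w(g,h(g));P)=0$ for all $P$ and all $g\in\Omega$.
\end{lemma}
\begin{proof}
Let $R(w;P)=E(w;P)-\frac14\sum_{\beta,\gamma}\kappa_\beta^8v_\beta(P)w_{\beta\gamma}$. By~\eqref{eq:hyp}, $|R(w;P)|\le9A\epsilon|v(P)|$ on $W$. Hence $R(w;P)=b(w)\cdot v(P)$ for a unique $b(w)$ in the range of $v$, and
$$|b(w)|\le1,\qquad |b(w)-b(w')|\le A\sum_{\beta,\gamma}\kappa_\beta^3|w_{\beta\gamma}-w'_{\beta\gamma}|.$$
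For $g,g'\in\Omega$ and $h,h'$ in the unit ball, it follows that
$$|b(w(g,h))-b(w(g',h'))|\le4A\epsilon\bigl(|g-g'|+|h-h'|\bigr)\le\tfrac12\bigl(|g-g'|+|h-h'|\bigr).$$
So $h\mapsto-b(w(g,h))$ is a contraction of the unit ball, and its fixed point $h(g)$ is $1$-Lipschitz on $\Omega$. Because the rows of $g$ sum to zero,
$$E(w(g,h);P)=\bigl(h+b(w(g,h))\bigr)\cdot v(P),$$
which vanishes at the fixed point. Extend $h$ to $H$ by composing it with the nearest point projection onto the convex set $\Omega$.
\end{proof}

Next we show that three colors reveal almost nothing about the correction. From now on $g$ is random, with density proportional to $\exp(-\sum_\beta|g_\beta|)$ on $H$. Each $|g_\beta|$ has a Gamma distribution with shape $3$, so $\e(|g_\beta|^2)=12$ and $\Pr(g\notin\Omega)\le12\epsilon$.

\begin{lemma}\label{lem:hide}
Let $\epsilon\le1/8$ and let $h$ be a $1$-Lipschitz map from $H$ to the closed unit ball of $\real^I$. Delete the entries of one color from $w(g,h(g))$ and from $w(g,0)$. Then the distribution of the first array has a density between $1-C\epsilon$ and $1+C\epsilon$ with respect to that of the second.
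\end{lemma}
\begin{proof}
Let $z\in\real^4$ equal $-3$ at the deleted color and $1$ at the others, so that $|z|<4$. Define $T:H\to H$ by
$$T(g)_\beta=g_\beta+\kappa_\beta^{-2}h_\beta(g)z.$$
On the three remaining colors $w(g,h(g))=w(T(g),0)$, so it is enough to compare the distributions of $T(g)$ and $g$.

The map $T-\mathrm{id}$ has Lipschitz constant at most $4\epsilon\le1/2$. Thus $T$ is a bi-Lipschitz bijection, and the change of variables formula applies. Almost everywhere, the derivative of $T-\mathrm{id}$ is a sum over $\beta$ of maps of rank at most one and norm at most $4\kappa_\beta^{-2}$. Its trace norm is at most $4\epsilon$, and so $1-4\epsilon\le|\det T'(g)|\le e^{4\epsilon}$. At the point $T(g)$ the ratio of the two densities is
$$|\det T'(g)|^{-1}\exp\Bigl(\sum_\beta\bigl(|T(g)_\beta|-|g_\beta|\bigr)\Bigr),$$
and the exponent is at most $4\epsilon$ in absolute value.
\end{proof}

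The last lemma turns this approximate agreement into exact agreement, at a cost that does not grow with $n$. Suppose that the coordinates $u_0,\dots,u_{n-1}\in[0,1)^s$ have fixed colors. For a set $U$ of colors and a signed measure $\nu$, let $R_U\nu$ be the product of the marginal of $\nu$ on the coordinates with colors in $U$ and the uniform distribution on the other coordinates.

\begin{lemma}\label{lem:repair}
Let $\nu^0$ and $\nu^1$ be probability measures, where $\nu^0$ makes the $u_i$ $3$-wise independent and uniform. Suppose that $|R_U\nu^1-R_U\nu^0|\le\delta R_U\nu^0$ whenever $|U|\le3$. Then some probability measure $\nu\ge\nu^1/(1+14\delta)$ makes the $u_i$ $3$-wise independent and uniform.
\end{lemma}
\begin{proof}
Define $\nu$ by
$$(1+14\delta)\nu=\nu^1+\sum_{1\le|U|\le3}\Bigl(\delta R_U\nu^0+(-1)^{|U|}R_U(\nu^1-\nu^0)\Bigr).$$
Each of the $14$ summands is a nonnegative measure of mass $\delta$, so $\nu$ is a probability measure with the stated lower bound. Let $\Sigma=\sum_U(-1)^{|U|}R_U(\nu^1-\nu^0)$, summed over all $16$ sets of colors. The term for $U=\varnothing$ is zero, and therefore
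$$(1+14\delta)\nu=\nu^0+\delta\sum_{1\le|U|\le3}R_U\nu^0+\Sigma.$$
Any three coordinates miss some color $\gamma$. Their marginal under $\Sigma$ is zero, because for $\gamma\notin U$ the terms for $U$ and $U\cup\{\gamma\}$ cancel. Their marginal under $\nu^0$ and under each $R_U\nu^0$ is uniform. Hence it is uniform under $\nu$.
\end{proof}

We can now state the main theorem. By Theorem~\ref{thm:rare}, the power of $K$ in it cannot be improved.

\begin{theorem}\label{thm:main}
Let $n=2^m$ and $d\ge1$ satisfy $K=n/d^2\ge2$. There is a $3$-wise uniform scramble for which
\begin{equation}\label{eq:main}
\Pr(\text{the rule is not exact of degree $d$})\le\frac{\exp(C\sqrt{\log K})}{K}.
\end{equation}
\end{theorem}
\begin{proof}
For $K$ below any fixed constant the claim is empty once $C$ is large, so we take $K$ large. Let $I$ be the set of blocks and $\kappa_B=n_B$. Then $\epsilon\le C/K^2$ by Lemma~\ref{lem:blocks}. For $P$ of degree at most $d$, write $Q=P'$ and put
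$$E(w;P)=n\sum_{B,\gamma}\,\sum_{i\in S(B,\gamma)}P\Bigl(\xi_i+\frac{w_{B\gamma}}n\Bigr)-n^2\mu(P),\qquad v_B(P)=n_B^{-7}\bar Q_B.$$

We check~\eqref{eq:hyp} on the event $\cg$. By~\eqref{eq:sampling}, $|Q|\le Cn_B^7|v|$ on $B^*$. The block $B$ holds exactly $n|B|$ points, so its contribution to $E(0;P)$ is unchanged when we subtract from $P$ its value at a point of $B$. After that subtraction $|P|\le C|B|n_B^7|v|$ on $B^*$, and~\eqref{eq:local} gives
$$|E(0;P)|\le Cn\sum_Bn_B^{-11}|B|n_B^7|v|\le C\epsilon|v|.$$
The derivative of $E$ in $w_{B\gamma}$ is $\sum_{i\in S(B,\gamma)}Q(\xi_i+w_{B\gamma}/n)$. At $w=0$ it is within $Cn_B^{-4}|v|$ of $n_B\bar Q_B/4=n_B^8v_B/4$, again by~\eqref{eq:local}. Cauchy's estimate gives $|Q'|\le Cn_B^7|v|/|B|$ within distance $|B|$ of $B$. So moving from $0$ to $w\in W$ changes the derivative by at most
$$n_B\times\frac{2n_B^{-5}}n\times\frac{Cn_B^7|v|}{|B|}\le Cn_B^2|v|.$$
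Thus~\eqref{eq:hyp} holds with an absolute constant $A$, and $9A\epsilon\le1$ for large $K$.

On $\cg$, let $h$ be the map from Lemma~\ref{lem:solve}. It is the limit of a fixed point iteration, so it depends measurably on the points and colors. Off $\cg$, let $h=0$. Draw $g$ independently of the linear scramble and the colors. For $i\in S(B,\gamma)$ put
$$u_i^0=y_i+w_{B\gamma}(g,0)\bmod1\quad\text{and}\quad u_i^1=y_i+w_{B\gamma}(g,h(g))\bmod1.$$
The rule with jitters $u^1$ is exact of degree $d$ if $\cg$ occurs, $g\in\Omega$, and no reduction modulo $1$ is needed. For $g\in\Omega$, a reduction requires some $y_i$ to be within $2n_B^{-5}$ of $0$ or $1$, which has probability at most $4\sum_Bn_B^{-4}\le4\epsilon$. So this rule fails with probability at most $\Pr(\cg^c)+16\epsilon$.

Now condition on the colors, and let $\nu^0$ and $\nu^1$ be the distributions of $u^0$ and $u^1$. The $u_i^0$ are $3$-wise independent and uniform, because the $y_i$ are and $g$ is independent of them. Given also the linear scramble, $h$ is a fixed map and Lemma~\ref{lem:hide} applies. Averaging over the linear scramble gives $|R_U\nu^1-R_U\nu^0|\le C\epsilon R_U\nu^0$ for $|U|\le3$. Draw the jitters from the measure $\nu$ of Lemma~\ref{lem:repair}. They are $3$-wise independent and uniform for every coloring, and hence also unconditionally. The rule fails with probability at most $\Pr(\cg^c)+C\epsilon$. Lemmas~\ref{lem:local} and~\ref{lem:jitter} complete the proof.
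\end{proof}

\begin{corollary}\label{cor:answer}
Fix $\rho>1$. For $q\le3$ and all large $n=2^m$,
$$\rho^{-C\sqrt n}\le e_q(n)\le\rho^{-c\sqrt n}.$$
For $q\ge4$, $e_q(n)=\Theta(n^{-3/2})$.
\end{corollary}
\begin{proof}
Choose $K_0\ge2$ so that the bound in~\eqref{eq:main} is at most $1/16$ for all $K\ge K_0$, and take $d=\lfloor\sqrt{n/K_0}\rfloor$. The upper bound for $q\le3$ follows from~\eqref{eq:exacterror}. The lower bound is Theorem~\ref{thm:floor} with $\delta=1/4$. For $q\ge4$, the lower bound is Theorem~\ref{thm:four}. The upper bound follows from Chebyshev's inequality, since nested scrambling has $\var(\hat\mu)\le\Vert f'\Vert_\infty^2/(12n^3)$.
\end{proof}

\begin{corollary}\label{cor:sample}
Let $\hat\mu^{(k)}$ be the median of $2k-1$ independent estimates that use the scramble of Theorem~\ref{thm:main}, and let $\delta$ be the bound in~\eqref{eq:main}. With probability at least $1-(4\delta)^k$, the inequality $|\hat\mu^{(k)}-\mu|\le4\rho^{-d}/(\rho-1)$ holds for all $f\in\ca_\rho$ simultaneously. Consequently
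$$\sup_{f\in\ca_\rho}\e\bigl(|\hat\mu^{(k)}-\mu|^2\bigr)\le\frac{16\rho^{-2d}}{(\rho-1)^2}+4(4\delta)^k.$$
\end{corollary}
\begin{proof}
By~\eqref{eq:exacterror}, the inequality holds unless at least $k$ of the rules are inexact. That has probability at most $\binom{2k-1}k\delta^k\le(4\delta)^k$. The error never exceeds $2$.
\end{proof}

With $d=\lfloor\sqrt{n/K_0}\rfloor$, a fixed number of replicates gives the error $\rho^{-c\sqrt n}$ with probability at least $1-4^{-k}$. Taking $k=\lceil\sqrt n\rceil$ gives an RMSE of $\exp(-c_\rho N^{1/3})$ in terms of the total number $N=(2k-1)n$ of function values. \cite{pano23} use on the order of $m^2$ replicates to reach an RMSE of $2^{-cm^2}$. At that same cost, the choice $d=m^3$ gives $2^{-c_\rho m^3}$.

\begin{remark}
If $\delta<1$, we can also condition the scramble on exactness, at the price of a possible bias. The resulting stratified rule is always exact of degree $d$. For every $f\in L^2[0,1]$, its mean squared error is at most $1/(1-\delta)$ times the variance under nested scrambling.
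\end{remark}

\section{Convergence rate in higher dimensions}\label{sec:multi}

In dimension $s$ we still move each coordinate only within its cell of width $1/n$, which preserves the net property. Those cells are now much narrower than the blocks. This costs a factor $\exp(C\sqrt m)$ in place of $\exp(C\sqrt{\log K})$.

\begin{theorem}\label{thm:multi}
Fix $s\ge1$ and $t\ge0$. There is a constant $C$, depending on $s$ and $t$, with the following property. For all $m,d\ge1$ and every digital $(t,m,s)$-net in base $2$ with nonsingular $m\times m$ generator matrices, there are jointly distributed scrambles of the $s$ coordinates such that
\begin{enumerate}
\item[(i)] any three points of the scrambled net have the same joint distribution as under independent nested uniform scrambles, and
\item[(ii)] with probability at least $1-d^{2s}n^{-1}\exp(C\sqrt m)$, the rule is exact for all polynomials of degree at most $d$ in each variable.
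\end{enumerate}
\end{theorem}
\begin{proof}
This is proved in Appendix~\ref{app:multi}.
\end{proof}

The theorem applies to the first $2^m$ points of a Sobol' sequence. The $s$ scrambles are not independent. By (i), however, every variance formula and gain coefficient bound for the nested scrambled net remains valid.

\begin{corollary}\label{cor:multi}
For such nets there are scrambles satisfying {\rm(i)} for which every analytic $f$ on $[0,1]^s$ has
$$\med|\hat\mu-\mu|\le\exp\bigl(-n^{1/(2s)}e^{-C\sqrt m}\bigr)$$
for all large $m$, with $C$ depending only on $s$ and $t$.
\end{corollary}
\begin{proof}
Take the largest $d$ for which the failure bound in (ii) is at most $1/4$. Truncating the tensor Chebyshev series of $f$ at degree $d$ in each variable leaves a uniform error $O(\rho^{-d})$ for some $\rho>1$. Increasing $C$ by one absorbs $\log(\rho)$ and the implied constant for large $m$.
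\end{proof}

This improves on the rate $n^{-c\log(n)/s}$ of \cite{pano24} in every dimension.

\appendix

\section{Proof of Lemma~\ref{lem:blocks}}\label{app:blocks}

Inequality~\eqref{eq:sampling} is a weighted polynomial inequality of the kind studied by \cite{mast00}. We give a direct proof after counting the blocks.

Since $\Delta\ge d^{-2}$, every short enough dyadic interval satisfies $|B|\le\eta\inf_B\Delta$, while $[0,1)$ does not. So the blocks partition $[0,1)$ and each has a parent that violates the condition. The same bound on $\Delta$ gives
$$\Delta(x)\le\Delta(x')+\frac{\sqrt{|x-x'|}}d\le\Delta(x')+\sqrt{|x-x'|\Delta(x')}.$$
The parent of $B$ contains a point $x'$ with $\Delta(x')<2|B|/\eta$. Hence
\begin{equation}\label{eq:size}
\frac{\eta\Delta(x)}4\le|B|\le\eta\Delta(x)\quad\text{for $x$ in the closure of $B$},
\end{equation}
and in particular $n_B\ge\eta K/4$. By~\eqref{eq:size}, all blocks of a given length $|B|$ lie in the set where $\min(x,1-x)\le32d^2|B|^2/\eta^2$. There are thus at most $64n_B/(\eta^2K)$ of them. Summing over the powers of two $n_B\ge\eta K/4$ gives $\sum_Bn_B^{-2}\le512/(\eta^3K^2)$.

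Next let $p\in\{0,7\}$, let $Q$ be a complex polynomial of degree at most $d$, and put $\Lambda=\max_{[0,1]}|Q|/\Delta^p$. We claim that
\begin{equation}\label{eq:growth}
|Q(z)|\le C\Lambda\Delta(x)^p\quad\text{for $x\in[0,1]$ and complex $z$ with $|z-x|\le c\Delta(x)$},
\end{equation}
with constants that do not involve $\eta$. By symmetry we may take $x\le1/2$. Let $X(\theta)=\sin^2(\theta/2)$ and choose $\theta\in[0,\pi/2]$ with $X(\theta)=x$. From $\Delta(X(\theta))=d^{-2}(1+d|\sin\theta|/2)$ we get $\Delta(X(\theta+\zeta))\le\Delta(x)(1+d|\zeta|)$ for real $\zeta$. Therefore
$$G(\zeta)=Q(X(\theta+\zeta))\Bigl(\frac{\sin(d\zeta)}{d\zeta}\Bigr)^p$$
is bounded by $2^p\Lambda\Delta(x)^p$ on the real line. It is entire of exponential type at most $(p+1)d$. An entire function of exponential type $\tau$ that is bounded by $1$ on the real line is bounded by $\exp(\tau|\mathrm{Im}\,\zeta|)$ everywhere \citep[Theorem 6.2.4]{boas54}. Also $|\sin(d\zeta)/(d\zeta)|\ge1/2$ for complex $|\zeta|\le1/d$. So $|Q(X(\theta+\zeta))|\le C\Lambda\Delta(x)^p$ for those $\zeta$.

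It remains to write $z$ as $X(\theta+\zeta)$. Take the square root of $z$ with nonnegative real part. Considering $\sqrt x\le1/d$ and $\sqrt x>1/d$ separately, we find for $c\le1/2$ that
$$|\sqrt z-\sqrt x|\le\min\Bigl(\sqrt{|z-x|},\frac{|z-x|}{\sqrt x}\Bigr)\le\frac{\sqrt{2c}}d.$$
The function $\arcsin$ is analytic and Lipschitz on the disc of radius $0.9$ about $0$. For small $c$, the number $\zeta=2\arcsin(\sqrt z)-\theta$ therefore has $|\zeta|\le1/d$. This proves~\eqref{eq:growth}.

Now take $p=7$. Cauchy's estimate and~\eqref{eq:growth} give $|Q'|\le C\Lambda\Delta^6$ on $[0,1]$. Let $\Lambda$ be attained at $x$ in the closure of the block $B'$. By~\eqref{eq:size}, $|Q(x)-\bar Q_{B'}|\le C\eta\Lambda\Delta(x)^7$. Fix $\eta$ so that $C\eta\le1/2$ here and $2\eta\le c$ in~\eqref{eq:growth}. Then
$$\Lambda\le2\Delta(x)^{-7}|\bar Q_{B'}|\le2(n\eta)^7n_{B'}^{-7}|\bar Q_{B'}|.$$
For any block $B$, equations~\eqref{eq:size} and~\eqref{eq:growth} give $\sup_{B^*}|Q|\le C\Lambda(4|B|/\eta)^7$. Combining the last two bounds yields~\eqref{eq:sampling}. \qed

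\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

For finite $L\subset\natu$, let $\wal_L(x)$ be $-1$ raised to the sum of the digits of $x$ with positions in $L$. Let $F$ be a polynomial bounded by $1$ on $[0,1)^*$, and let $\hat F(L)=\int_0^1F(x)\wal_L(x)\rd x$. Fix the digits outside $L$ and average over those in $L$. The result is $\pm2^{-|L|}$ times an iterated difference of $F$ with steps $2^{-\ell}$ for $\ell\in L$, as in \cite{yosh17}. With Cauchy's estimate this gives
\begin{equation}\label{eq:walsh}
|\hat F(L)|\le2^{-\norm L}\sup_{[0,1]}|F^{(|L|)}|\le|L|!\,2^{-\norm L}.
\end{equation}
The number of sets with $\norm L\le N$ is at most
\begin{equation}\label{eq:count}
\inf_{\tau>0}e^{\tau N}\prod_{\ell\ge1}(1+e^{-\tau\ell})\le\inf_{\tau>0}\exp\Bigl(\tau N+\frac{\pi^2}{12\tau}\Bigr)=\exp\bigl(\pi\sqrt{N/3}\bigr).
\end{equation}
Because $|L|\le\sqrt{2\norm L}$, it follows that
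\begin{equation}\label{eq:tail}
\sum_{\norm L>N}|L|!\,2^{-\norm L}\le C2^{-N/2}.
\end{equation}
In particular the Walsh series converges absolutely. It converges to $F$ because $F$ is a continuous function of the digits.

Take a block with $n_B=2^r$ and rescale it to $[0,1)$. Its points are indexed by the $r$ least significant bits of $i$. The first $r$ digits of the rescaled point $\tilde\xi_i$ are those bits, and its later digits are those of $y_i$. For $\alpha\in\ftwo^2$, the sign
$$\wal_L(\tilde\xi_i)(-1)^{\alpha\cdot\gamma_i}$$
is therefore $-1$ raised to an affine function of the $r$ bits. It sums to zero over the block unless the linear part of that function vanishes. The linear part is the same for all blocks of this size. If $\alpha=0$ and $L$ is a nonempty subset of $\{1,\dots,r\}$, it is not zero. For all other $(L,\alpha)\ne(\varnothing,0)$ it is uniformly random, and vanishes with probability $2^{-r}$.

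Let $\cg$ be the event that, for every block size $2^r$, no pair $(L,\alpha)\ne(\varnothing,0)$ with $\norm L\le24r$ has a vanishing linear part. By~\eqref{eq:count} and Lemma~\ref{lem:blocks},
$$\Pr(\cg^c)\le\sum_{r:\,2^r\ge\eta K/4}4\exp(\pi\sqrt{8r})\,2^{-r}\le\frac{\exp(C\sqrt{\log K})}K.$$
In the sum in~\eqref{eq:local}, expand the rescaled $F$ in its Walsh series and write the indicator of $\gamma_i=\gamma$ as $\frac14\sum_\alpha(-1)^{\alpha\cdot(\gamma_i+\gamma)}$. The pair $(\varnothing,0)$ contributes $(n/4)\int_BF(x)\rd x$. On $\cg$, the other pairs with $\norm L\le24r$ contribute nothing. By~\eqref{eq:walsh} and~\eqref{eq:tail}, the rest contribute at most $C2^r2^{-12r}\sup_{B^*}|F|$. \qed

\section{Proof of Theorem~\ref{thm:multi}}\label{app:multi}

Constants here may depend on $s$ and $t$. We may assume that $n/d^{2s}$ exceeds a large constant, because otherwise (ii) is empty. All polynomials below have degree at most $d$ in each variable.

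\subsubsection*{Blocks}

Apply~\eqref{eq:growth} with $p=0$ in each variable, and then Cauchy's estimate. This gives
\begin{equation}\label{eq:markov}
|Q(z)|\le C\Vert Q\Vert_\infty\quad\text{and}\quad|\nabla Q(z)|\le Cd^2\Vert Q\Vert_\infty
\end{equation}
when every $z_j$ is within $c/d^2$ of $[0,1]$, where $\Vert Q\Vert_\infty$ is the maximum over $[0,1]^s$. Let $\ell_0$ be the least integer with $2^{-\ell_0}\le\eta/d^2$, for a new small constant $\eta$. The blocks are now the $2^{s\ell_0}\le Cd^{2s}$ dyadic cubes of side $2^{-\ell_0}$, and $B^*$ is the product of the complex neighborhoods of the sides of $B$. For small $\eta$, the bounds~\eqref{eq:markov} hold on every $B^*$ and imply
\begin{equation}\label{eq:samplingmulti}
\Vert Q\Vert_\infty\le2\max_B|\bar Q_B|.
\end{equation}
Since $s\ell_0\le m-t$, every block holds $n_B=n2^{-s\ell_0}\ge1$ points of any scrambled version of the net.

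\subsubsection*{Accuracy of the linear scramble}

Let $\xi_i$ be the points after independent random linear scrambles of the coordinates, with $i$ the index in the digital net. Define $\gamma_i=\Gamma\vec i$ and $S(B,\gamma)$ as before. Walsh functions are now indexed by tuples $L=(L_1,\dots,L_s)$. By \citet[Corollary 1 of the arXiv version]{pano24}, for a net as in the theorem, any nontrivial Walsh function is constant on the $\xi_i$ with probability at most $2^{t+s-m}$. Otherwise it sums to zero over them. For $\alpha\ne0$, the sign $\wal_L(\xi_i)(-1)^{\alpha\cdot\gamma_i}$ sums to zero except with probability $2^{-m}$.

Put $L_j'=\{\ell-\ell_0\mid\ell\in L_j,\ \ell>\ell_0\}$, and let $|F|\le1$ on $B^*$. The indicator of $B$ is a sum of Walsh functions of the first $\ell_0$ digits, with coefficients $\pm2^{-s\ell_0}$. On $B$, the value of $F$ depends only on the later digits. The argument for~\eqref{eq:walsh}, used in each variable, then bounds the coefficient of $F\mathbf 1_B$ at $L$ by
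$$2^{-s\ell_0}\prod_{j=1}^s|L_j'|!\,2^{-\norm{L_j'}}.$$
At most $2^{s\ell_0}\exp(s\pi\sqrt{8m})$ tuples have $\norm{L_j'}\le24m$ for all $j$. By~\eqref{eq:tail}, the absolute coefficients at all other tuples sum to at most $Cn^{-12}$. Expanding as in Appendix~\ref{app:local}, we obtain an event $\cg$ with $\Pr(\cg^c)\le d^{2s}n^{-1}\exp(C\sqrt m)$ on which
\begin{equation}\label{eq:localmulti}
\biggl|\,\sum_{i\in S(B,\gamma)}F(\xi_i)-\frac n4\int_BF(x)\rd x\biggr|\le Cn^{-11}\sup_{B^*}|F|
\end{equation}
for all $B$, $\gamma$ and $F$.

\subsubsection*{The correction}

Let $I$ consist of the pairs $\beta=(B,j)$ with $1\le j\le s$, and take $\kappa_\beta=n$. Then $\epsilon=s2^{s\ell_0}n^{-2}\le s/n$. Let $E(w;P)$ be $n^2$ times the integration error for $P$ after coordinate $j$ of each point in $S(B,\gamma)$ is moved by $w_{(B,j)\gamma}/n$. Let $v_{(B,j)}(P)$ be $n^{-8}n_B$ times the mean of $\partial_jP$ over $B$. By~\eqref{eq:samplingmulti}, $\Vert\partial_jP\Vert_\infty\le2n^8|v|$ for all $j$. We may subtract a constant from $P$, so we can also take $\Vert P\Vert_\infty\le Cn^8|v|$.

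On $\cg$, equations~\eqref{eq:markov} and~\eqref{eq:localmulti} give
$$|E(0;P)|\le Cn2^{s\ell_0}n^{-11}n^8|v|\le C\epsilon|v|.$$
They also show that at $w=0$ the derivative $\partial E/\partial w_{\beta\gamma}$ is within $Cn^{-3}|v|$ of $n^8v_\beta/4$. Moving to $w\in W$ changes it by at most $Cn_Bn^{-6}d^2n^8|v|\le Cn^3|v|$, because $n_Bd^2\le n$. Thus~\eqref{eq:hyp} holds, and Lemma~\ref{lem:solve} provides $h$. Off $\cg$ we put $h=0$.

Let $y_i\in[0,1)^s$ be the vector of fractional parts of $n\xi_i$. With an independent $g$, add $w(g,0)$ and $w(g,h(g))$ modulo $1$ to form $u_i^0$ and $u_i^1$, as in the proof of Theorem~\ref{thm:main}. The rule that uses $u^1$ is exact except with probability $\Pr(\cg^c)+12\epsilon+4sn^{-4}$.

Condition on the colors and on the first $m$ digits of all coordinates of all the $\xi_i$. This fixes the sets $S(B,\gamma)$. Because the generator matrices are nonsingular, the digits of $y_i$ are independent uniformly random affine functions of $\vec i$. So the vectors $y_i$ are $3$-wise independent and uniform, and so are the $u_i^0$. Applying Lemma~\ref{lem:hide} for each fixed linear scramble and then averaging verifies the hypothesis of Lemma~\ref{lem:repair} with $\delta=C\epsilon$. That lemma gives vectors $u_i$ that are conditionally $3$-wise independent and uniform, and it raises the failure probability by at most $C/n$.

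Give point $i$ the first $m$ digits of $\xi_i$, followed by the digits of $u_i$. Then (ii) holds. In each coordinate the $n$ inputs have distinct prefixes of length $m$, so these points are produced by a scramble, as in Lemma~\ref{lem:jitter}. The first $m$ digits of any three points have their nested uniform distribution, because linear scrambling is $3$-wise uniform. Given those digits, the later digits of the three points are independent $\dunif\{0,1\}$, just as under nested scrambling. This proves (i). \qed

\end{document}
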